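# Four Events and Six Self-Loops: The Exact Complexity of Weak Detectability in Partially Ordered Discrete Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete event system (DES) is weakly detectable if, along some trajectory, the observations eventually reveal its current and all later states. Masopust proved that weak (periodic) detectability is PSpace-complete even for deterministic automata over five events whose only cycles are self-loops. We determine where this hardness begins, under the usual assumptions of no deadlocks and no unobservable cycles. For these automata, the problem is PSpace-complete with three observable events, one unobservable event, and six self-loops located in three states. It is in NP as soon as any of these four numbers is lowered, and we classify all combinations of the four bounds. Our reduction simulates $s$ bits of memory by only $s+o(s)$ states, which gives two unconditional results for $n$-state systems of the hard class. A nondeterministic verifier with a binary work tape needs $(1-o(1))n$ bits, and $n+O(\log n)$ bits suffice. In the worst case, $2^{n-o(n)}$ observations are needed before the state is known.

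## 1 Introduction

Detectability, introduced by Shu et al. [17] and developed by Shu and Lin [16], asks whether observations of a discrete event system (DES) suffice to identify its state. The strong variants require this on all trajectories and can be verified in polynomial time [16]. The weak variants require it on one trajectory, and Zhang [19] proved them PSpace-complete.

Masopust [11] showed that the weak variants stay PSpace-complete for partially ordered deterministic finite automata (poDFAs), in which all cycles are self-loops. His theorem uses three observable and two unobservable events and places no bound on the number of self-loops. Later work settled modular systems [12], and Balun and Masopust [3] obtained NL-completeness for a single observable event. To our knowledge, the five-event theorem is still the strongest hardness result for poDFAs, and the case of two observable events has not been resolved.

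In this paper, we classify the problem for poDFAs by the numbers of observable events, unobservable events, states with a self-loop, and self-loops. It is PSpace-complete if the bounds on these numbers are at least $3$, $1$, $3$, and $6$, respectively. In every other case it is NP-complete, NL-complete, or trivial. In particular, it is NP-complete with two observable events and one unobservable event. For general DFAs, the same alphabet gives PSpace-completeness [11].

We also determine how much memory the hard case requires. The reduction in [11] starts from the universality problem of Krötzsch et al. [10], whose encoding of Turing machines has polynomial overhead. For the related property of opacity, Balun et al. [5] gave a reduction from satisfiability with two states per variable over a growing alphabet, and derived conditional time bounds. Our reduction spends $1+o(1)$ states per bit of memory, with four events and six self-loops. It follows, without any complexity assumption, that storing one state estimate is asymptotically optimal for nondeterministic verification, including the leading constant. It also follows that the trivial bound $2^n$ on the detection delay has the right exponent up to a factor $1-o(1)$.

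Earlier results in this spirit are the unconditional space bounds for DFA intersection of de Oliveira Oliveira and Wehar [13], and the binary NFAs of Ellul et al. [7] whose shortest rejected words have length $2^{\Omega(n)}$.

## 2 Preliminaries and Definitions

We write a nondeterministic finite automaton (NFA) as $A=(Q,\Sigma,\delta,I,F)$, with initial states $I$ and marked states $F$. It *rejects* a word $w$ if $\delta(I,w)\cap F=\emptyset$. Logarithms are binary.

Our DESs are deterministic finite automata $G=(Q,\Sigma,\delta,q_0)$ with a partial transition function. The alphabet is partitioned into observable events $\Sigma_o$ and unobservable events $\Sigma_{uo}$, and the projection $P$ erases the latter. As in [11,16], we assume throughout that

1. every state has an outgoing transition, and
2. no cycle consists of unobservable events only.

A path *reads* $w\in\Sigma_o^*$ if the projection of its label is $w$. For $X\subseteq Q$, let $R(X,w)$ be the set of end states of the paths that start in $X$ and read $w$. The *estimate* after $w$ is $R(w)=R(\{q_0\},w)$.

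The DES is a *poDFA* if reachability is a partial order on $Q$. Let $\Lambda(q)=\{a\mid\delta(q,a)=q\}$, which is a subset of $\Sigma_o$ by the second assumption. State $q$ is *looping* if $\Lambda(q)\neq\emptyset$, and the *number of self-loops* is $\sum_q|\Lambda(q)|$. We often use two facts about an $n$-state poDFA. Every path has at most $n-1$ transitions that are not self-loops, and every state reaches a looping state.

To count memory exactly, we fix a model. A *machine* is a nondeterministic Turing machine with a read-only binary input tape, a binary *main tape*, and a fixed number of binary auxiliary tapes. When it runs *with $s$ bits*, the main tape has $s$ cells and each auxiliary tape has $\lceil\log s\rceil$ cells. All tapes have end markers, and the work tapes initially contain zeros.

We use the Immerman–Szelepcsényi theorem [9,18]: $\mathrm{NSpace}(f)$ is closed under complement for every space-constructible $f\ge\log$.

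## 3 The Detectability Problems

A *trajectory* of $G$ is the label of an infinite path from $q_0$.

**Definition 1 (Weak detectability).** $G$ is *weakly detectable* if there are $\tau\in\mathbb N$ and a trajectory such that $|R(P(v))|=1$ for each of its prefixes $v$ with $|P(v)|>\tau$. The least such $\tau$ is the *detection delay* of $G$.

**Definition 2 (Weak periodic detectability).** $G$ is *weakly periodically detectable* if there are $\tau\in\mathbb N$ and a trajectory such that each of its prefixes $v$ extends to a prefix $vv'$ with $|P(v')|<\tau$ and $|R(P(vv'))|=1$.

We call $w$ a *witness with target $t$* if $R(w)=\{t\}$ and $t$ is looping. A target has no outgoing unobservable transition, since the end of that transition would be a second state of $R(w)$. By determinism, a path that is in a target $t$ therefore stays there as long as it reads events of $\Lambda(t)$.

**Lemma 3.** *For a poDFA, weak detectability, weak periodic detectability, and the existence of a witness are equivalent.*

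*Proof.* Every trajectory has infinitely many observable events, so the first property implies the second.

The path of a trajectory eventually stays in one looping state $t$. If the trajectory satisfies Definition 2, then some later estimate is a singleton. This singleton is $\{t\}$, so there is a witness.

Finally, let $w$ be a witness with target $t$. Choose $a\in\Lambda(t)$ and a word $v$ with $P(v)=w$ and $\delta(q_0,v)=t$. Then $R(wa^j)=\{t\}$ for all $j$, and $va^\omega$ satisfies Definition 1 with $\tau=|w|$. ∎

## 4 Complexity of Deciding Weak Detectability

Let $\mathcal H$ be the class of poDFAs with observable events $0,1,\diamond$, one unobservable event $u$, three looping states, and six self-loops. We first prove hardness for $\mathcal H$ and then consider smaller bounds.

### 4.1 Four events and six self-loops

The next proof builds an NFA that accepts all words not describing an accepting computation. This method is classical [1], and Krötzsch et al. [10] adapted it to binary partially ordered NFAs by means of a synchronizing code. The final test by $\diamond$ and the replacement of nondeterminism by unobservable transitions follow Masopust [11].

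What saves states is that all copying of the tape is checked by one shared path, which can only force bits to be $1$. Berger's code for one-directional errors [6] makes this one-sided check sufficient.

**Theorem 4.** *Fix a machine $M$. Given an input $x$ and a sufficiently large $s\ge|x|^2$, one can construct in space $O(\log s)$ a DES $G\in\mathcal H$ with $s+O(s/\sqrt{\log s})$ states that is weakly (periodically) detectable if and only if $M$ accepts $x$ with $s$ bits. Moreover, if every accepting computation has at least $T$ steps, then every observation with a singleton estimate has length at least $T$.*

*Proof.* All hidden constants depend only on $M$.

**Step 1: a rewriting system.** Write the tapes of $M$ side by side on one tape, marking their boundaries and head positions, and simulate $M$ by a one-tape machine in the usual way. Attach the state of this machine to the scanned symbol and let its head move in every step. Each step then rewrites two adjacent symbols. Let a special symbol $f$ appear exactly upon acceptance.

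We obtain a fixed alphabet $\Gamma\supseteq\{0,1,f\}$, a fixed set of rules $\gamma_1\gamma_2\to\gamma_1'\gamma_2'$, a constant $c$, and an initial word $\alpha_0$ with the following properties.

- The length of $\alpha_0$ is $s+O(\sqrt s)$, and all but $O(\sqrt s)$ of its symbols are $0$.
- Every word derivable from $\alpha_0$ has at most $c$ symbols outside $\{0,1\}$.
- A word containing $f$ is derivable if and only if $M$ accepts $x$, and every such derivation has at least $T$ steps.

Put $b=\lfloor\frac12\log s\rfloor$. By appending zeros after the last end marker, we may assume that $b$ divides $|\alpha_0|$.

**Step 2: a queue of blocks.** A *block* is a word of $\Gamma^b$ with at most $c$ symbols outside $\{0,1\}$. Let $\Delta$ consist of all blocks and a separator $\#$, so that $|\Delta|\le2^bb^{O(1)}$. We regard $\#\alpha_0$ as a word over $\Delta$ of length $N=1+|\alpha_0|/b$.

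Consider a letter-to-letter transducer over $\Gamma$ with states $\mathsf{pre},\mathsf{post},\mathsf{fin},\mathsf{acc}$ and one state for each rule. In $\mathsf{pre}$, $\mathsf{post}$, and $\mathsf{fin}$, it can copy any symbol without changing its state. Its other transitions are
$$\mathsf{pre}\xrightarrow{f/f}\mathsf{fin}\qquad\text{and}\qquad \mathsf{pre}\xrightarrow{\gamma_1/\gamma_1'}\rho\xrightarrow{\gamma_2/\gamma_2'}\mathsf{post}$$
for every rule $\rho=(\gamma_1\gamma_2\to\gamma_1'\gamma_2')$.

A *move* is a tuple $(\kappa,a,a',\kappa')$ such that $a,a'$ are blocks and the transducer can go from $\kappa$ to $\kappa'$ reading $a$ and writing $a'$. We add the two moves $(\mathsf{post},\#,\#,\mathsf{pre})$ and $(\mathsf{fin},\#,\#,\mathsf{acc})$.

A path of the transducer on a given block is determined by its first state and by where and how it leaves $\mathsf{pre}$. Hence $O(b)$ moves read any given letter of $\Delta$, and the set $E$ of all moves has size at most $\sqrt s\,(\log s)^{O(1)}$.

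A *run* is a sequence of moves $e_i=(\kappa_{i-1},a_i,a_i',\kappa_i)$, $1\le i\le h$, with $\kappa_0=\mathsf{post}$, $\kappa_h=\mathsf{acc}$, and
$$a_i=\begin{cases}\text{the $i$th letter of }\#\alpha_0&\text{if }i\le N,\\ a'_{i-N}&\text{if }i>N.\end{cases}\tag{1}$$

By (1), a run reads a word $\#\alpha_0\#\alpha_1\cdots\#\alpha_j\#$, where $\alpha_{i+1}$ is written while $\alpha_i$ is read. The transducer starts each $\alpha_i$ in $\mathsf{pre}$. For $i<j$, it finishes in $\mathsf{post}$, so $\alpha_{i+1}$ results from $\alpha_i$ by one rule. It finishes $\alpha_j$ in $\mathsf{fin}$, so $\alpha_j$ contains $f$. Conversely, every derivation of a word containing $f$ gives a run, since all its words split into blocks. Thus a run exists if and only if $M$ accepts $x$, and every run has at least $T$ moves.

**Step 3: encoding the moves.** Let $\beta=\lceil\log|\Delta|\rceil=b+O(\log b)$, and let $\mathrm{num}\colon\Delta\to\{0,1\}^\beta$ be injective. For a move $e$ reading $a$, concatenate four fields of fixed lengths:

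1. a flag bit, equal to $1$ exactly if $a=0^b$;
2. the word $\mathrm{num}(a)$;
3. the number $\mathrm{zer}(a)$ of zeros in $\mathrm{num}(a)$, in binary;
4. the index of $e$ among the moves reading $a$, in binary.

This takes $b+O(\log b)$ bits. Let $r=\lceil\sqrt b\,\rceil$, pad the result with zeros to a multiple of $r$, and cut it into pieces $y_1,\dots,y_j$ of length $r$. Define
$$\mathrm{enc}(e)=1^{r+1}\,0\,y_1\,0\,y_2\,0\cdots y_j\,0 .$$
The codewords are distinct and have a common length $B=b+O(\sqrt b)$. They have two further properties.

**(C1)** In a concatenation of codewords, every occurrence of a codeword starts at a codeword boundary.

Indeed, the factor $1^{r+1}$ starts only there.

**(C2)** For each $a\in\Delta$ there is a set $D(a)\subseteq\{1,\dots,B\}$ such that a move $e$ reads $a$ if and only if $\mathrm{enc}(e)$ has $1$ at all positions of $D(a)$. Moreover, $|D(0^b)|=1$.

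For $a=0^b$, take the position of the flag. Otherwise, take the positions occupied by the ones of $\mathrm{num}(a)$ and $\mathrm{zer}(a)$. Suppose that the codeword of a move reading $\bar a$ has ones at all these positions. The second field gives $\mathrm{zer}(\bar a)\le\mathrm{zer}(a)$, with equality only if $\bar a=a$. The third field gives $\mathrm{zer}(\bar a)\ge\mathrm{zer}(a)$. Hence $\bar a=a$.

**Step 4: a binary NFA.** We construct an NFA $A$ over $\{0,1\}$ from four parts.

- *Looping states.* States $g$ and $z$ have self-loops under both $0$ and $1$.
- *The line.* States $d_1,\dots,d_{NB}$ have transitions $d_j\xrightarrow{0,1}d_{j-1}$ for $j\ge2$, and $d_1\xrightarrow{0}z$. Thus $z$ is reached from $d_j$ exactly when the $j$th next letter is $0$.
- *The trees.* For each transducer state $\kappa\ne\mathsf{acc}$, there is a state $(\kappa,y)$ whenever $y$ is empty or a proper prefix of the codeword of a move starting in $\kappa$. Under a bit $\sigma$, state $(\kappa,y)$ goes to $(\kappa,y\sigma)$ if that state exists. It has no transition if $y\sigma$ is the codeword of a move starting in $\kappa$. Otherwise, it goes to $z$.
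- *The links.* For every move $e=(\kappa,a,a',\kappa')$, there are paths labeled $\mathrm{enc}(e)$, with fresh inner states, from $g$ to $d_{(N-1)B+j}$ for each $j\in D(a')$. If $\kappa'\ne\mathsf{acc}$, there is one more such path from $g$ to $(\kappa',\varepsilon)$.

The set $I$ of initial states consists of $g$, $(\mathsf{post},\varepsilon)$, and all $d_{(i-1)B+j}$ such that $1\le i\le N$ and $j\in D(a)$ for the $i$th letter $a$ of $\#\alpha_0$. The marked states are $z$ and all tree states.

*Every word rejected by $A$ begins with the encoding of a run.* Let $w$ be rejected. Then no prefix of $w$ leads to $z$. Suppose that $w=\mathrm{enc}(e_1)\cdots\mathrm{enc}(e_i)\,w'$, where $i\ge0$ and the moves form a path from $\mathsf{post}$ to some $\kappa_i\ne\mathsf{acc}$. State $(\kappa_i,\varepsilon)$ is reached just before $w'$, either initially or through a link. The path from it under $w'$ can neither end in a tree state nor enter $z$. Hence $w'$ begins with the codeword of a move starting in $\kappa_i$.

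Since $w$ is finite, repeating this argument gives moves $e_1,\dots,e_h$ leading from $\mathsf{post}$ to $\mathsf{acc}$. Let $a$ be the letter that (1) prescribes for $e_i$, and let $j\in D(a)$. If $i\le N$, then $d_{(i-1)B+j}$ is initial. If $i>N$, then $d_{(N-1)B+j}$ is reached at the end of $\mathrm{enc}(e_{i-N})$. In both cases, the line tests position $j$ of $\mathrm{enc}(e_i)$, which must therefore be $1$. By (C2), $e_i$ reads $a$, so the moves form a run.

*The encoding of every run is rejected.* Let $w=\mathrm{enc}(e_1)\cdots\mathrm{enc}(e_h)$. State $g$ and the inner states of links are not marked. By (C1), a link can be completed only by reading one of the $h$ codewords in its place.

Therefore, a tree is entered only at $(\kappa_i,\varepsilon)$ after $i<h$ codewords, and the path in it dies on the last letter of $\mathrm{enc}(e_{i+1})$. By (1) and (C2), every position of $w$ tested by the line holds $1$. A path in the line thus dies or ends in an unmarked state. Hence $w$ is rejected.

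**Step 5: the DES.** All codewords begin with $1$. The only nondeterminism of $A$ is therefore the choice of an initial state and the choice in $g$ under $1$. Let $I=\{p_1,\dots,p_\mu\}$, and let $q_1,\dots,q_\nu$ be the successors of $g$ under $1$ other than $g$. Both lists are nonempty. We obtain $G$ from $A$ as follows.

- Add a path $\iota_0\xrightarrow{u}\iota_1\xrightarrow{u}\cdots\xrightarrow{u}\iota_\mu$ of new states and the transitions $\iota_i\xrightarrow{1}p_i$ for $i\ge1$. The initial state is $\iota_0$.
- Add a path $g\xrightarrow{u}g_1\xrightarrow{u}\cdots\xrightarrow{u}g_\nu$ with new states $g_i$, and replace each $g\xrightarrow{1}q_i$ by $g_i\xrightarrow{1}q_i$.
- Add a new state $t$ and the transition $z\xrightarrow{u}t$.
- Add a transition under $\diamond$ to $z$ from $\iota_0$ and from every marked state of $A$. Add a transition under $\diamond$ to $t$ from all other states, including $t$.

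The result is deterministic and deadlock free. Its only cycles are the self-loops given by
$$\Lambda(g)=\{0,1\},\qquad\Lambda(z)=\{0,1,\diamond\},\qquad\Lambda(t)=\{\diamond\}.$$
Hence $G\in\mathcal H$.

We list the estimates of $G$. The set $R(\varepsilon)$ has $\mu+1\ge2$ elements, $R(0)=\emptyset$, and $R(\diamond)=\{z,t\}$. For $w\in\{0,1\}^*$, induction shows that $R(1w)$ consists of $\delta_A(I,w)$, the states $g_1,\dots,g_\nu$, and, if $z\in\delta_A(I,w)$, the state $t$. It contains $g$ and $g_1$, so it is not a singleton. Next, $R(1w\diamond)$ is $\{t\}$ if $A$ rejects $w$, and $\{z,t\}$ otherwise. No further observation changes the estimate $\{z,t\}$.

Consequently, every observation with a singleton estimate begins with $1w\diamond$ for a rejected word $w$, and every such word $1w\diamond$ is a witness. Together with Steps 2 and 4 and Lemma 3, this proves the equivalence and the bound $T$.

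**Step 6: the size.** The line has
$$NB=\bigl(s+O(\sqrt s)\bigr)\bigl(1+O(1/\sqrt b)\bigr)=s+O\bigl(s/\sqrt{\log s}\bigr)$$
states. The trees, the links, and the states $g_i$ contribute $O(|E|B^2)\le\sqrt s\,(\log s)^{O(1)}$ states. All but $O(\sqrt s)$ letters of $\#\alpha_0$ equal $0^b$, and $|D(0^b)|=1$. Therefore $\mu\le N+O(\sqrt s\,B)=O(s/\log s)$, and the total is as claimed.

Every block, move, and state has a description of $O(\log s)$ bits. Taking lexicographic ranks for $\mathrm{num}$, for the indices of moves, and for the numbers of states, we can output $G$ by enumeration in space $O(\log s)$. ∎

**Corollary 5.** *Deciding weak (periodic) detectability of DESs from $\mathcal H$ is PSpace-complete.*

*Proof.* Membership holds for all DESs [19]. Every language in PSpace is accepted by a machine with polynomially many bits, so Theorem 4 gives hardness. ∎

### 4.2 Fewer events or fewer self-loops

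We next show that smaller systems have short witnesses. For a fully observed automaton without non-trivial cycles, short words can be obtained by counting how often states advance in a topological order [14]. That argument fails here, because a looping state can keep feeding new states into the estimate through unobservable transitions. We instead follow the least state of the estimate.

**Theorem 6.** *Let $G$ be an $n$-state poDFA with at most two observable events, or at most two looping states, or at most five self-loops. If $G$ has a witness, then it has one of length $O(n^3)$. Hence weak (periodic) detectability of these DESs is in NP.*

*Proof.* A *stretch* of a word is a maximal nonempty factor consisting of one repeated event. A path reading $a^j$ with $j\ge n$ contains a self-loop under $a$, which can be repeated or removed. Thus $R(X,a^j)=R(X,a^n)$ for all $X$ and all $j\ge n$. It therefore suffices to find a witness with $O(n^2)$ stretches.

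A path *dwells* at a state if it takes two consecutive self-loops there under different events. *Every path reading a word with at least $2n$ stretches dwells somewhere.* Indeed, the word has $n$ disjoint factors $ab$ with $a\ne b$, and one of the $n$ corresponding subpaths consists of self-loops only.

Fix a linear order on the states that extends reachability. Call two distinct states *twins* if their sets $\Lambda$ share at least two events. If a state $r$ has a larger twin $z$, then the hypothesis leaves three possibilities.

- **(A)** There are two observable events, and $r$ and all its twins have self-loops under both.
- **(B)** The only looping states are $r$ and $z$. Since every state reaches a looping state, all transitions from $z$ are then self-loops.
- **(C)** There are exactly three looping states $r,z,p$, where $\Lambda(r)=\Lambda(z)$ has two elements and $\Lambda(p)$ has one.

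Let $w$ be a witness with target $t$. The *leader* of a prefix $v$ of $w$ is $\min R(v)$. It never decreases as $v$ grows. Write
$$w=y_1c_1y_2\cdots c_{h-1}y_h,\qquad h\le n,$$
where the $c_i$ are the events that change the leader. We call the words $y_i$ *phases*.

A phase with leader $r$ belongs to $\Lambda(r)^*$, because $r$ cannot be entered from a larger state. The event following it, if any, is not in $\Lambda(r)$. The leader of the last phase is $t$.

Consider a phase $y$ with more than $2n$ stretches. Let $r$ be its leader and $X$ the estimate at its start. Write $y=y''y'$, where $y'$ consists of the last $2n$ stretches.

*Case 1: $r$ has no larger twin.* A path reading $y'$ from a state $q\ge r$ can dwell only at $r$, so $q=r$. Both $X$ and $R(X,y'')$ have minimum $r$, and therefore
$$R(X,y)=R(\{r\},y')=R(X,y').$$
We replace $y$ by $y'$.

*Case 2: $r=t$, and $t$ has a larger twin.* Then $y$ is the last phase. Let $v$ consist of its first $2n$ stretches. A path from $X$ reading $v$ either dwells at $t$, and then ends in $t$, or dwells at a larger twin $z$ of $t$.

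In (A) and (C), we have $\Lambda(z)=\Lambda(t)$. A path of the second kind could then be kept in $z$ until the end of $y$, contrary to $R(w)=\{t\}$. Hence $R(X,v)=\{t\}$.

In (B), we have $\{t\}\subseteq R(X,v)\subseteq\{t,z\}$. If $z\in R(X,v)$, then the rest of $y$ contains an event $a\in\Lambda(t)\setminus\Lambda(z)$, and $R(X,va)=\{t\}$. We replace $y$ by $v$ or $va$ accordingly.

The replacements in Cases 1 and 2 preserve the estimates at the ends of all phases, so we perform them all. If no phase falls under the remaining case, we are done.

*Case 3: $r\ne t$, and $r$ has a larger twin $z$.* The phase is followed by an observable event $c\notin\Lambda(r)$, which excludes (A). In (B) and (C), only one state has a larger twin, so only one phase falls under this case. The current witness thus has the form $w_1y''y'cw_2$, where $w_1$ and $w_2$ have $O(n^2)$ stretches and $R(w_1)=X$.

Fix a path from $q_0$ to $t$ reading this witness. Obtain $\hat y$ from $y''$ by deleting the events that this path reads by self-loops. Then $|\hat y|<n$, the word
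$$w'=w_1\,\hat y\,y'\,c\,w_2$$
has $O(n^2)$ stretches, and $t\in R(w')$.

Now consider any path from $q_0$ reading $w'$. Its part reading $y'$ starts in a state $q\ge r$ and dwells at $r$ or at $z$. If it dwells at $r$, then $q=r$. Since $r\in R(w_1y'')$ and $w_1y''y'cw_2$ is a witness, the path ends in $t$.

Suppose that it dwells at $z$. In (B), we have $t=z$ and the path ends there, so $w'$ is a witness. In (C), we have $c\notin\Lambda(z)$, so the path ends in a state larger than $z$. Thus every state of $R(w')\setminus\{t\}$ is larger than $z$ and can reach no looping state other than $p$. There are two possible targets.

- If $t=p$, let $\Lambda(p)=\{a\}$. Every path from $R(w')\setminus\{t\}$ reading $a^n$ takes a self-loop, necessarily at $t$, and stays there. Hence $w'a^n$ is a witness.
- If $t=z$, let $\Lambda(z)=\{a,b\}$. No path from $R(w')\setminus\{t\}$ reads $(ab)^n$, since it has no state at which to dwell. Hence $w'(ab)^n$ is a witness.

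In all cases, we have a witness with $O(n^2)$ stretches. An NP algorithm guesses a word of length $O(n^3)$, computes its estimate, and applies Lemma 3. ∎

### 4.3 The classification

We can now state the main result. The reductions for (ii) and (iv) are variants of standard ones, used for strong detectability in [11] and for opacity of acyclic automata in [4]. NL-completeness for one observable event, without the other bounds, is due to Balun and Masopust [3].

**Theorem 7.** *Let $k,\ell,\lambda\in\{1,2,\dots,\infty\}$ and $m\in\{0,1,\dots,\infty\}$. Consider poDFAs with at most $k$ observable events, $m$ unobservable events, $\ell$ looping states, and $\lambda$ self-loops.*

*(i) If $m=0$, $\ell=1$, or $\lambda=1$, then all of them are weakly (periodically) detectable.*

*Otherwise, deciding weak (periodic) detectability is*

*(ii) NL-complete if $k=1$;*

*(iii) PSpace-complete if $k\ge3$, $\ell\ge3$, and $\lambda\ge6$;*

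*(iv) NP-complete in all remaining cases.*

*Proof.* (i) If $m=0$, every nonempty estimate is a singleton. If only one looping state $t$ is reachable, then all transitions from $t$ are self-loops. Every path from $q_0$ reading $n$ events then ends in $t$. Such a path exists, so there is a witness.

(ii) Let $a$ be the observable event. Every reachable looping state belongs to $R(a^j)$ for all $j\ge n$. By the argument for (i), the DES is therefore weakly detectable if and only if it does not have two reachable looping states. This is an NL condition, since NL is closed under complement.

For hardness, take a directed acyclic graph of out-degree at most two, a vertex $v$, and a sink $z$. Deciding whether $z$ is unreachable from $v$ is NL-complete. Label the edges leaving each vertex by distinct events from $\{a,u\}$, where $u$ is unobservable. Add a state $t$, self-loops under $a$ at $t$ and $z$, and a transition under $a$ to $t$ from every other sink. Finally, add an initial state with a transition under $u$ to $v$ and one under $a$ to $t$. This poDFA has two self-loops, and it is weakly detectable if and only if $z$ is unreachable from $v$.

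(iii) Hardness is Corollary 5, and membership holds for all DESs [19].

(iv) Here $k=2$, or $\ell=2$, or $\lambda\le5$, so membership follows from Theorem 6. It remains to prove hardness for $(k,m,\ell,\lambda)=(2,1,2,2)$.

Take a CNF formula with variables $x_1,\dots,x_\nu$ and clauses $C_1,\dots,C_\mu$, none containing complementary literals. Let $C_0$ be the empty clause. The DES has states $t$, $z$, and $(j,i)$ for $0\le j\le\mu$ and $1\le i\le\nu$. We write $(0,\nu+1)=t$, and $(j,\nu+1)=z$ for $j\ge1$. The initial state is $(0,1)$, and the transitions are:

- $(j-1,1)\xrightarrow{u}(j,1)$ for $1\le j\le\mu$;
- $(j,i)\xrightarrow{\sigma}(j,i+1)$ for $\sigma\in\{0,1\}$, unless $x_i=\sigma$ makes a literal of $C_j$ true;
- self-loops under $0$ at $t$ and $z$.

This poDFA is deadlock free. Estimates after fewer than $\nu$ events contain no looping state. For $w\in\{0,1\}^\nu$, the estimate is $\{t\}$ if $w$ satisfies $C_1,\dots,C_\mu$, and $\{t,z\}$ otherwise. Further events preserve this estimate or make it empty. Hence a witness exists if and only if the formula is satisfiable. ∎

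In particular, the problem is in NP for poDFAs with three events in total. Unless NP = PSpace, four is thus the least number of events, and six the least number of self-loops, for which it is PSpace-hard.

## 5 Memory and Delay of Weak Detection

Completeness for PSpace does not say how much memory verification takes. The size bound of Theorem 4 answers this question. For the lower bound, we combine it with a translation argument of the kind used by Ibarra [8] and Seiferas [15] to separate space classes.

**Theorem 8.** *Some machine accepts exactly the weakly (periodically) detectable DESs of $\mathcal H$ when run with $n$ bits on $n$-state inputs. For no rational $\epsilon\in(0,1)$ does a machine do so with $\lfloor(1-\epsilon)n\rfloor$ bits, even if finitely many inputs are excepted.*

*Proof.* For the upper bound, order the states by the number of states from which they are reachable, breaking ties by index. This order extends reachability. It can be computed on the auxiliary tapes, because both reachability and non-reachability are in NL.

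The main tape stores the estimate as a bit vector. A pass through the states in increasing order closes it under unobservable transitions. The machine starts with the closure of $\{q_0\}$ and repeatedly guesses an observable event $a$. It then visits the states $q$ in decreasing order and sets the bit of $q$ to $1$ exactly if some $p$ with bit $1$ satisfies $\delta(p,a)=q$. Every predecessor $p$ of $q$ satisfies $p\le q$, so its bit has not yet been overwritten. The machine closes the set again and accepts if it is a single looping state. Correctness follows from Lemma 3.

For the lower bound, let $c>0$ be rational. Let $S(c)$ be the class of languages $L$ for which some machine, on every sufficiently long input $x$, accepts with $\lfloor c|x|^2\rfloor$ bits if and only if $x\in L$. A machine can simulate a shorter main tape by keeping its head position in a counter. The classes $S(c)$ therefore grow with $c$, and their union contains $\mathrm{NSpace}(O(|x|^2))$.

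Suppose that a machine $V$ solves our problem with $\lfloor(1-\epsilon)n\rfloor$ bits. Let $c\ge1$ and $L\in S(c)$. Theorem 4 reduces $L$ in logarithmic space to instances with $n=(c+o(1))|x|^2$ states. Run $V$ on such an instance, recomputing its bits on the auxiliary tapes whenever they are needed. This shows that
$$S(c)\subseteq S\bigl((1-\epsilon/2)c\bigr)\qquad\text{for all rational }c\ge1.$$
For each $c$, finitely many applications give $S(c)\subseteq S(1)$. Hence $\mathrm{NSpace}(O(|x|^2))\subseteq S(1)$.

Let $K$ consist of the words $x=\langle M\rangle10^j$, where $\langle M\rangle$ describes a machine, such that

- a configuration of $M$ on $x$ with $|x|^2$ bits can be written down in $2|x|^2$ bits, and
- $M$ does not accept $x$ with $|x|^2$ bits.

By universal simulation and the Immerman–Szelepcsényi theorem, $K\in\mathrm{NSpace}(O(|x|^2))$. For each $M$, the first condition holds for all large $j$, and then $x\in K$ exactly if $M$ does not accept $x$. Hence $K\notin S(1)$, a contradiction. ∎

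The same construction shows how long an observer may have to wait.

**Theorem 9.** *The largest detection delay of a weakly detectable $n$-state DES from $\mathcal H$ is less than $2^n$ and at least $2^{\,n-O(n/\sqrt{\log n})}$. For weakly detectable poDFAs with at most two observable events, at most two looping states, or at most five self-loops, the delay is $O(n^3)$.*

*Proof.* By the proof of Lemma 3, the delay is at most the length of any witness. A shortest witness repeats no estimate, which gives the bound $2^n$. Theorem 6 gives the bound $O(n^3)$.

For the lower bound, let $M$ deterministically count from $0$ to $2^s-1$ on its main tape and then accept. Apply Theorem 4 with the empty input and $s=n-\lceil Cn/\sqrt{\log n}\,\rceil$. For a suitable constant $C$ and all large $n$, the resulting DES has at most $n$ states. Add unreachable states with a transition under $\diamond$ to $t$ until it has exactly $n$. The DES is weakly detectable, and no observation shorter than $2^s-1$ has a singleton estimate. Its delay is therefore at least $2^s-2$. ∎

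We do not prove an unconditional exponential lower bound on verification time. Theorem 4 does show that an algorithm for $\mathcal H$ running in time $O(2^{(1-\epsilon)n})$, with $0<\epsilon<1$, would decide acceptance by any fixed machine with $s\ge|x|^2$ bits in time $2^{(1-\epsilon+o(1))s}$. That is exponentially faster than searching its configurations. None of our results uses the Exponential Time Hypothesis, which underlies the bounds of [5] and whose refutation has recently been announced (see [2]).

## 6 Conclusions

We classified weak (periodic) detectability of poDFAs under all bounds on observable events, unobservable events, looping states, and self-loops. The problem is PSpace-complete from the bounds $(3,1,3,6)$ on, and it is in NP everywhere else. At the same threshold, the worst-case detection delay jumps from $O(n^3)$ to $2^{n-o(n)}$. For systems at the threshold, nondeterministic verification takes $(1+o(1))n$ bits, which is the cost of storing one state estimate.
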